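\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\textbf{A Common Criterion for the Strong Convergence of Alternating, Parallel and Random Projection Methods}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a necessary and sufficient condition for the von Neumann alternating method to converge in norm from every starting point. It applies to the Common Solutions to Variational Inequalities Problem (CSVIP) with gradient operators, and so to projections onto arbitrary intersecting closed convex sets in Hilbert space. The same condition governs the parallel, quasi-periodic and stationary random methods: either all of them have this property or none does. For general inverse strongly monotone operators we prove that the alternating and the equally weighted parallel method are still equivalent, while quasi-periodic products may diverge. We also extend von Neumann's theorem to stationary sequences of subspaces of finite mean codimension.
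\end{abstract}

\textbf{2020 MSC}: 47H09, 47J20, 47J25, 90C25

\section{Introduction}

The \textit{Common Solutions to Variational Inequalities Problem} (CSVIP) was solved by Censor, Gibali and Reich \cite{cgr} in three ways: by an alternating method, by a parallel method and, for two sets, by unrestricted products. All three converge weakly. Those authors point out that the first converges strongly for symmetric data, and that the second need not converge strongly in general. In this paper we determine when the convergence is strong.

The problem reads as follows.

\begin{problem}
\label{P1}Let $C_{1},\ldots,C_{N}$ be nonempty closed convex subsets of a real Hilbert space $\HH$, and let $f_{1},\ldots,f_{N}:\HH\rightarrow\HH$. Find $x^{\ast}\in\bigcap_{i}C_{i}$ with
\begin{equation}
\langle f_{i}(x^{\ast}),x-x^{\ast}\rangle\geq0\quad\text{for all }x\in C_{i}\text{ and all }i.
\end{equation}
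\end{problem}

Its solution set is denoted by $\Gamma$. The methods of \cite{cgr} compose or average the operators $P_{C_{i}}(I-\lambda f_{i})$, which leads to our question.

\begin{problem}
\label{P2}For which data does such a method converge strongly from every starting point? Does the answer depend on the order of the operators, on their weights, or on $\lambda$?
\end{problem}

The question is already of interest when all $f_{i}$ vanish, that is, for the \textit{Convex Feasibility Problem} (CFP). For closed subspaces, strong convergence was proved by von Neumann \cite{vn} and Halperin \cite{hal} in the cyclic order and by Sakai \cite{sakai} in quasi-periodic orders. Further orders, including random ones, are studied in \cite{melo,em}. For convex sets Bregman \cite{breg} obtained weak convergence, and Hundal \cite{hun} found a hyperplane and a cone for which alternating projections do not converge in norm. Bauschke, Matou\v{s}kov\'{a} and Reich \cite{bmr} used the special structure of this pair to carry the failure over to averaged projections; see \cite{bt} for recent examples.

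The classical sufficient conditions are of two unrelated kinds. One is bounded regularity \cite{bb}, which remains the usual hypothesis; see, e.g., \cite{cnr}. The other is symmetry, used by Baillon, Bruck and Reich \cite{bbr} for the powers of one operator, and by Borodin and Kopeck\'{a} \cite{bk} for remote and quasi-periodic projections. Neither is necessary. As far as we know, no necessary and sufficient condition has been available, and it was not known whether strong convergence of one of these methods implies that of another.

We answer Problem \ref{P2} when the $f_{i}$ are gradients (Theorems \ref{main} and \ref{more}). The criterion, which we call \textit{Fej\'{e}r regularity}, is a property of the sets of approximate solutions, and it is the same for all the methods considered. Both classical conditions imply it at once. For operators that are not gradients, part of the equivalence survives (Theorem \ref{bal}) and part fails (Theorem \ref{counter}).

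The idea of transferring asymptotic behavior between two evolutions is due to Passty \cite{passty} and Miyadera and Kobayasi \cite{mk}; see also \cite{ap}. G\"{u}ler \cite{gul} used it for the proximal point algorithm. Such results typically compare an evolution equation with its own discretizations or perturbations. Here the step size is fixed, and the methods compared may average to different equations. We also borrow from the usual uniqueness proof for evolution variational inequalities the device of testing each of two curves against the other.

Section \ref{S2} collects definitions and a one-step estimate. The criterion is proved in Section \ref{S3}. Section \ref{S4} deals with operators that need not be gradients, and Section \ref{S5} with infinitely many sets.

\section{Preliminaries\label{S2}}

The metric projection onto a nonempty closed convex set $C$ satisfies
\begin{equation}
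\langle x-P_{C}x,v-P_{C}x\rangle\leq0\quad\text{for }x\in\HH,\ v\in C. \label{proj}
\end{equation}
An operator $f$ is \texttt{$\alpha$-inverse strongly monotone} ($\alpha$-ism), where $\alpha>0$, if
\[
\langle f(x)-f(y),x-y\rangle\geq\alpha\|f(x)-f(y)\|^{2}\quad\text{for all }x,y.
\]
For such $f$ and $\lambda\in(0,2\alpha)$, the operator $T=P_{C}(I-\lambda f)$ is averaged, and its fixed points form the solution set $SOL(C,f)$ of the variational inequality \cite[Section 2]{cgr}. Hence, for some $c>0$,
\begin{equation}
\|Tx-z\|^{2}\leq\|x-z\|^{2}-c\|x-Tx\|^{2}\quad\text{for }z\in SOL(C,f). \label{av}
\end{equation}
If moreover $f=\nabla\varphi$, then $\varphi$ is convex, and $B(x,y):=\varphi(x)-\varphi(y)-\langle f(y),x-y\rangle$ satisfies \cite[Theorem 18.15]{bc}
\begin{equation}
\frac{\alpha}{2}\|f(x)-f(y)\|^{2}\leq B(x,y)\leq\frac{1}{2\alpha}\|x-y\|^{2}. \label{breg}
\end{equation}

A sequence or curve is \texttt{Fej\'{e}r-monotone} with respect to a nonempty closed set if its distance to each point of the set is nonincreasing. If its distance to the set has infimum zero, then it is Cauchy and converges strongly to a point of the set.

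\begin{definition}
A \texttt{merit function} is a convex function $m:\HH\rightarrow[0,\infty)$ which has a Lipschitz gradient and vanishes somewhere. Put $D(\delta):=\{x\mid m(x)\leq\delta\}$.

(i) A sequence $\{z^{k}\}_{k=0}^{\infty}$ is a \texttt{Fej\'{e}r chain} if, for some $\delta>0$ and $\delta_{k}:=2^{-k}\delta$,
\[
z^{k}\in D(\delta_{k})\quad\text{and}\quad\|z^{k+1}-u\|\leq\|z^{k}-u\|\quad\text{for all }u\in D(\delta_{k+1}),\ k\geq0.
\]

(ii) The function $m$ is \texttt{Fej\'{e}r regular} if every Fej\'{e}r chain converges strongly.
\end{definition}

\begin{definition}
\label{desc}A sequence $\{x^{k}\}_{k=0}^{\infty}$ is a \texttt{descent sequence} for $m$, with constant $K>0$, if there are $a_{k},b_{k},\varepsilon_{k}\geq0$ such that
\begin{equation}
\|x^{k+1}-u\|^{2}\leq\|x^{k}-u\|^{2}+a_{k}m(u)-b_{k}m(x^{k})+\varepsilon_{k}\quad\text{for all }u\in\HH, \label{D}
\end{equation}
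and
\[
\sum_{k}\varepsilon_{k}<\infty,\qquad\sum_{k}b_{k}=\infty,\qquad\sum_{k\leq n}a_{k}\leq K\sum_{k\leq n}b_{k}\quad\text{for all }n.
\]
It is \texttt{exact} if all $\varepsilon_{k}$ are zero.
\end{definition}

Taking $u\in D(0)$ in (\ref{D}) gives $\sum_{k}b_{k}m(x^{k})<\infty$. In particular, if a descent sequence converges strongly, its limit lies in $D(0)$.

A \texttt{trajectory} of $m$ is a solution $y:[0,\infty)\rightarrow\HH$ of $y^{\prime}=-\nabla m(y)$. There is one for each initial point, and $m(y(t))$ is nonincreasing. Convexity gives $\frac{d}{dt}\|y-u\|^{2}\leq2m(u)-2m(y)$, so for $s\leq t$,
\begin{equation}
\|y(t)-u\|^{2}\leq\|y(s)-u\|^{2}+2(t-s)m(u)-2\int_{s}^{t}m(y(r))\,dr. \label{evi}
\end{equation}
Thus $y$ is Fej\'{e}r-monotone with respect to $D(0)$, and $\int_{0}^{\infty}m(y(r))\,dr<\infty$.

Next we describe the orders and weights that are allowed.

\begin{definition}
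A \texttt{control} is a sequence $\{w^{k}\}_{k=0}^{\infty}$ of probability vectors in $\mathbb{R}^{N}$. A sequence of indices in $\{1,\ldots,N\}$ is identified with the corresponding sequence of unit vectors. An interval $J$ of integers is a \texttt{sweep} if $\sum_{k\in J}w_{i}^{k}\geq1$ for every $i$.

The control is \texttt{$L$-admissible} if there are integers $0=n_{0}<n_{1}<\cdots$ such that $n_{j}\leq Lj$ and each $[n_{j},n_{j+1})$ is a sweep. It is \texttt{admissible} if this holds for some $L$.
\end{definition}

Weights bounded away from zero are admissible. So are \texttt{quasi-periodic} index sequences, in which every window of some fixed length contains all the indices. Since only the mean length of the sweeps is restricted, random orders qualify too.

\begin{lemma}
\label{stat}For a stationary random sequence of indices, almost every realization in which all the indices occur is admissible.
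\end{lemma}

\begin{proof}
By Birkhoff's theorem, each finite word almost surely has a limiting frequency. It equals the conditional probability, given the invariant $\sigma$-algebra, that the word occurs at any prescribed position. So, almost surely, each word that occurs has positive frequency. Take an initial word, of length $q$, containing all the indices. It occurs at positions $0=r_{0}<r_{1}<\cdots$ with $r_{l}=O(l)$. Put $n_{j}:=r_{jq}$.
\end{proof}

\medskip The last lemma of this section extends (\ref{av}) from solutions to arbitrary points.

\begin{lemma}
\label{step}Let $f=\nabla\varphi$ be $\alpha$-ism, let $z\in SOL(C,f)$, and put $\Phi:=\varphi-\varphi(z)$. Then
\begin{equation}
m_{C,f}(x):=\min_{v\in C}\left\{\Phi(v)+\tfrac{1}{2}\|x-v\|^{2}\right\} \label{merit}
\end{equation}
is a merit function with zero set $SOL(C,f)$, and
\begin{equation}
m_{C,f}(x)\leq2m_{C,f}(y)+\|x-y\|^{2}. \label{lip}
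\end{equation}
For $\lambda\in(0,2\alpha)$ and $T=P_{C}(I-\lambda f)$ there are $c,M>0$, depending only on $\lambda$ and $\alpha$, such that for all $x,u\in\HH$,
\begin{equation}
\|Tx-u\|^{2}\leq\|x-u\|^{2}+M\,m_{C,f}(u)-c\left(m_{C,f}(x)+\|x-Tx\|^{2}\right). \label{one}
\end{equation}
\end{lemma}

\begin{proof}
The set $SOL(C,f)$ consists of the minimizers of $\varphi$ on $C$. The function (\ref{merit}) is a Moreau envelope, so it is convex, has a $1$-Lipschitz gradient and has the same minimizers \cite[Chapter 12]{bc}. Inequality (\ref{lip}) follows from $\frac{1}{2}\|x-v\|^{2}\leq\|y-v\|^{2}+\|x-y\|^{2}$.

Let $v\in C$ attain the minimum that defines $\mu:=m_{C,f}(u)$. Then $\Phi(v)\leq\mu$ and $\|u-v\|\leq\sqrt{2\mu}$. Put $d:=x-Tx$ and $E:=\langle f(x),v-Tx\rangle$. By (\ref{proj}), $\langle d,v-Tx\rangle\leq\lambda E$. Hence
\begin{align}
\|Tx-u\|^{2}-\|x-u\|^{2}&=-\|d\|^{2}+2\langle d,u-Tx\rangle\nonumber\\
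&\leq-\|d\|^{2}+2\lambda E+2\sqrt{2\mu}\,\|d\|. \label{e0}
\end{align}
We estimate $E$ in two ways. First, by (\ref{breg}),
\begin{equation}
E=\Phi(v)-\Phi(Tx)-B(v,x)+B(Tx,x)\leq\mu-\Phi(Tx)+\frac{\|d\|^{2}}{2\alpha}. \label{e1}
\end{equation}
Second,
\[
E=\Phi(v)-B(v,x)-B(x,z)+\langle f(x)-f(z),d\rangle-\langle f(z),Tx-z\rangle,
\]
where $\langle f(z),Tx-z\rangle\geq0$. Write $f(x)-f(z)$ as half the sum of $f(x)-f(z)$, $f(x)-f(v)$ and $f(v)-f(z)$. To the first two vectors apply $\frac{1}{2}\langle g,d\rangle\leq\frac{\alpha}{2}\|g\|^{2}+\frac{1}{8\alpha}\|d\|^{2}$ and (\ref{breg}). For the third use $\frac{\alpha}{2}\|f(v)-f(z)\|^{2}\leq B(v,z)\leq\Phi(v)$. This gives
\begin{equation}
E\leq\mu+\frac{\|d\|^{2}}{4\alpha}+\frac{1}{2}\sqrt{2\mu/\alpha}\,\|d\|. \label{e2}
\end{equation}
Choose $\theta\in(0,1)$ with $\kappa:=1-\lambda(1+\theta)/(2\alpha)>0$, and average (\ref{e1}) and (\ref{e2}) with weights $\theta$ and $1-\theta$. The right-hand side of (\ref{e0}) is then at most
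\[
-\kappa\|d\|^{2}-2\lambda\theta\,\Phi(Tx)+2\lambda\mu+(2+\lambda/\sqrt{\alpha})\sqrt{2\mu}\,\|d\|.
\]
The last term is at most $\frac{\kappa}{2}\|d\|^{2}$ plus a constant multiple of $\mu$. Since $\Phi(Tx)\geq0$ and $m_{C,f}(x)\leq\Phi(Tx)+\frac{1}{2}\|d\|^{2}$, we obtain (\ref{one}).
\end{proof}

\section{The Algorithm\label{S3}}

We treat the methods of \cite{cgr} as instances of one scheme, under three hypotheses.

\begin{condition}
\label{c1}Each $f_{i}$ is $\alpha$-ism, and $\lambda\in(0,2\alpha)$.
\end{condition}

\begin{condition}
\label{c2}The solution set $\Gamma$ is nonempty.
\end{condition}

\begin{condition}
\label{c3}Each $f_{i}$ is a gradient.
\end{condition}

Put $m_{i}:=m_{C_{i},f_{i}}$ and $m:=\sum_{i}m_{i}$. This is a merit function with $D(0)=\Gamma$, and it does not involve $\lambda$. For the CFP,
\[
m(x)=\frac{1}{2}\sum_{i=1}^{N}\operatorname{dist}(x,C_{i})^{2}.
\]

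\begin{algorithm}
\label{alg}$\left.{}\right.$

\textbf{Initialization:} Fix a control $\{w^{k}\}_{k=0}^{\infty}$ and a point $x^{0}\in\HH$.

\textbf{Iterative step:} Pass from $x^{k}$ to
\begin{equation}
x^{k+1}=\sum_{i=1}^{N}w_{i}^{k}\,P_{C_{i}}\left(x^{k}-\lambda f_{i}(x^{k})\right).
\end{equation}
\end{algorithm}

The cyclic index sequence gives the alternating method, with its intermediate points. Constant weights give the parallel method, and general index sequences give unrestricted products.

\begin{theorem}
\label{main}Assume Conditions \ref{c1}--\ref{c3}.

(i) If $m$ is Fej\'{e}r regular, then Algorithm \ref{alg} converges strongly to a point of $\Gamma$ for every admissible control and every starting point.

(ii) If $m$ is not Fej\'{e}r regular, then for every $L$ there is a starting point from which Algorithm \ref{alg} converges strongly under no $L$-admissible control.

Consequently, if the algorithm converges strongly from every starting point for one admissible control and one $\lambda\in(0,2\alpha)$, then it does so for every admissible control and every $\lambda\in(0,2\alpha)$.
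\end{theorem}

The proof rests on two lemmata, in which $m$ is an arbitrary merit function.

\begin{lemma}
\label{comp}(i) If all trajectories of $m$ converge strongly, then so do all descent sequences.

(ii) If some trajectory does not converge strongly, then for every $K$ there is a point outside $D(0)$ such that no exact descent sequence with constant $K$ starting there converges strongly.
\end{lemma}

\begin{proof}
Consider a descent sequence $\{x^{k}\}$, a trajectory $y$, and times $t_{k}\geq0$ with $\tau_{k}:=t_{k+1}-t_{k}\geq0$. Put
\[
e_{k}:=\|x^{k}-y(t_{k})\|^{2},\qquad\mu_{k}:=m(y(t_{k+1})).
\]
Apply (\ref{D}) with $u=y(t_{k+1})$, and then (\ref{evi}) on $[t_{k},t_{k+1}]$ with $u=x^{k}$. We get
\begin{equation}
e_{k+1}\leq e_{k}+(a_{k}-2\tau_{k})\mu_{k}+(2\tau_{k}-b_{k})m(x^{k})+\varepsilon_{k}. \label{key}
\end{equation}
The $\mu_{k}$ are nonnegative and nonincreasing. Summation by parts therefore shows that, for real numbers $c_{k}$,
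\begin{equation}
\sum_{k=q}^{n}c_{k}\leq0\ \text{ for all }n\geq q\quad\Longrightarrow\quad\sum_{k=q}^{n}c_{k}\mu_{k}\leq0\ \text{ for all }n\geq q. \label{abel}
\end{equation}
The two assertions come from running the trajectory at two different speeds.

(i) Let $\{x^{k}\}$ have constant $K$, and take $\tau_{k}:=Kb_{k}$. The sums
\[
S_{n}:=\sum_{k<n}(a_{k}-2\tau_{k})\leq-K\sum_{k<n}b_{k}
\]
tend to $-\infty$. Hence there are arbitrarily large $q$ with $S_{n}\leq S_{q}$ for all $n\geq q$. For such a $q$ let $t_{q}:=0$ and $y(0):=x^{q}$. By (\ref{key}) and (\ref{abel}),
\[
e_{n}\leq\eta_{q}:=\sum_{k\geq q}\left(2Kb_{k}m(x^{k})+\varepsilon_{k}\right)\quad\text{for all }n\geq q.
\]
Since $\{y(t_{n})\}$ converges strongly, $\limsup_{n,n^{\prime}\rightarrow\infty}\|x^{n}-x^{n^{\prime}}\|\leq2\sqrt{\eta_{q}}$. As $\eta_{q}\rightarrow0$, the sequence $\{x^{n}\}$ is Cauchy.

(ii) Let $y$ be a trajectory that does not converge strongly. By Fej\'{e}r monotonicity, $\eta:=\inf_{t}\operatorname{dist}(y(t),D(0))>0$. Choose $s$ with $2K\int_{s}^{\infty}m(y(r))\,dr\leq\eta^{2}/4$. Let $\{x^{k}\}$ be any exact descent sequence with constant $K$ and $x^{0}=y(s)$. Take $t_{0}:=s$ and $\tau_{k}:=b_{k}/2$. By (\ref{key}), and by (\ref{abel}) with $c_{k}=a_{k}-Kb_{k}$,
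\[
e_{n}\leq\sum_{k<n}a_{k}\mu_{k}\leq K\sum_{k<n}b_{k}\mu_{k}\leq2K\int_{s}^{\infty}m(y(r))\,dr\leq\frac{\eta^{2}}{4}.
\]
So $\operatorname{dist}(x^{n},D(0))\geq\eta/2$ for all $n$, whereas a strong limit would lie in $D(0)$.
\end{proof}

\begin{lemma}
\label{crit}Every Fej\'{e}r chain is a descent sequence. The function $m$ is Fej\'{e}r regular if and only if all its trajectories converge strongly.
\end{lemma}

\begin{proof}
Let $\{z^{k}\}$ be a Fej\'{e}r chain. The function $h_{k}(u):=\|z^{k+1}-u\|^{2}-\|z^{k}-u\|^{2}$ is affine, and it is nonpositive on $D(\delta_{k+1})$. Fix $z\in D(0)$. The numbers $\gamma_{k}:=-h_{k}(z)$ are nonnegative and summable.

If $m(u)>\delta_{k+1}$ and $\theta:=\delta_{k+1}/m(u)$, then $\theta u+(1-\theta)z\in D(\delta_{k+1})$, so $\theta h_{k}(u)\leq\gamma_{k}$. Therefore $h_{k}(u)\leq\gamma_{k}m(u)/\delta_{k+1}$ for every $u\in\HH$. Since $m(z^{k})\leq\delta_{k}$, Definition \ref{desc} is satisfied with
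\[
a_{k}=b_{k}=1+\gamma_{k}/\delta_{k+1},\qquad\varepsilon_{k}=b_{k}\delta_{k}=\delta_{k}+2\gamma_{k}.
\]
This proves the first assertion and, by Lemma \ref{comp}(i), the ``if'' part of the second.

Now suppose that some trajectory does not converge strongly. Let $z^{0}$ be the point given by Lemma \ref{comp}(ii) for $K=2$. Put $\delta:=m(z^{0})>0$ and $z^{k+1}:=P_{D(\delta_{k+1})}z^{k}$. This is a Fej\'{e}r chain with $m(z^{k})=\delta_{k}$. By the Lagrange multiplier rule, $z^{k}-z^{k+1}=\sigma_{k}\nabla m(z^{k+1})$ for some $\sigma_{k}\geq0$. Convexity then gives
\begin{align*}
\|z^{k+1}-u\|^{2}&\leq\|z^{k}-u\|^{2}+2\sigma_{k}\left(m(u)-m(z^{k+1})\right)\\
&=\|z^{k}-u\|^{2}+2\sigma_{k}m(u)-\sigma_{k}m(z^{k}).
\end{align*}
Let $\Lambda$ be a Lipschitz constant of $\nabla m$. Since $m\geq0$, we have $\|\nabla m\|^{2}\leq2\Lambda m$, and so
\[
2\delta_{k+1}=m(z^{k})\leq\delta_{k+1}+\left(\sigma_{k}+\tfrac{1}{2}\Lambda\sigma_{k}^{2}\right)\|\nabla m(z^{k+1})\|^{2}\leq(1+\Lambda\sigma_{k})^{2}\delta_{k+1}.
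\]
Thus $\sigma_{k}\geq(\sqrt{2}-1)/\Lambda$, and $\{z^{k}\}$ is an exact descent sequence with constant $2$. By the choice of $z^{0}$ it does not converge strongly.
\end{proof}

\medskip
\begin{proof}[Proof of Theorem \ref{main}]
By (\ref{one}) and the convexity of the squared norm,
\[
\|x^{k+1}-u\|^{2}\leq\|x^{k}-u\|^{2}+Mm(u)-cR_{k},
\]
where $R_{k}:=\|x^{k+1}-x^{k}\|^{2}+\sum_{i}w_{i}^{k}m_{i}(x^{k})$.

Let $J=[n,n+\ell)$ be a sweep. Given $i$, apply (\ref{lip}) to $x^{n}$ and to the point $x^{k}$, $k\in J$, at which $m_{i}$ is smallest. Since $\sum_{k\in J}w_{i}^{k}\geq1$, we get
\[
m_{i}(x^{n})\leq2\sum_{k\in J}w_{i}^{k}m_{i}(x^{k})+\ell\sum_{k\in J}\|x^{k+1}-x^{k}\|^{2}.
\]
Summing over $i$ yields $m(x^{n})\leq2N\ell\sum_{k\in J}R_{k}$. Hence
\begin{equation}
\|x^{n+\ell}-u\|^{2}\leq\|x^{n}-u\|^{2}+M\ell\,m(u)-\frac{c}{2N\ell}\,m(x^{n}). \label{sweep}
\end{equation}
For an $L$-admissible control the lengths $\ell_{j}:=n_{j+1}-n_{j}$ satisfy $\sum_{j<r}\ell_{j}\leq Lr$. By the Cauchy--Schwarz inequality, $\sum_{j<r}1/\ell_{j}\geq r/L$. So $\{x^{n_{j}}\}_{j=0}^{\infty}$ is an exact descent sequence starting at $x^{0}$, with constant $2NML^{2}/c$.

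Lemmata \ref{comp} and \ref{crit} now give (ii). In case (i) they show that $\{x^{n_{j}}\}$ converges strongly to a point of $\Gamma$. The whole sequence does too, because it is Fej\'{e}r-monotone with respect to $\Gamma$.
\end{proof}

\begin{remark}
\label{rem}1. A CFP is boundedly regular if $\operatorname{dist}(z^{k},\Gamma)\rightarrow0$ for every bounded sequence with $m(z^{k})\rightarrow0$. Fej\'{e}r regularity asks for the same conclusion only for Fej\'{e}r chains. This restriction turns the sufficient condition of \cite{bb} into a necessary and sufficient one.

2. If each $C_{i}$ is symmetric and each $f_{i}$ is odd, then $m$ is even, and $m$ is Fej\'{e}r regular by the argument Bruck \cite{bruck} used for even potentials. Indeed, along a Fej\'{e}r chain $\|z^{k}\|$ is nonincreasing. For $k<n$ the choice $u=-z^{n}$ gives $2\|z^{n}\|\leq\|z^{k}+z^{n}\|$, whence
\[
\|z^{k}-z^{n}\|^{2}\leq2\|z^{k}\|^{2}-2\|z^{n}\|^{2}.
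\]
So all quasi-periodic products converge strongly. By Lemma \ref{stat}, applied to the indices that occur, all stationary random products do so almost surely. No independence or mixing is required.

3. Hundal's pair \cite{hun} is not Fej\'{e}r regular. It is therefore a counterexample for every admissible control, and for all the methods of Theorem \ref{more} below.

4. Two merit functions that are bounded by constant multiples of each other have the same descent sequences. By Lemmata \ref{comp} and \ref{crit}, either both are Fej\'{e}r regular or neither is. Thus, for the CFP, strong convergence from every starting point depends only on the function $\max_{i}\operatorname{dist}(\cdot,C_{i})$ up to a bounded factor.

5. Some restriction on the control is needed, since products of three orthogonal projections can diverge in norm \cite{kp}. We do not claim that admissibility is the weakest possible one.
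\end{remark}

The criterion also governs other standard methods for the CFP.

\begin{theorem}
\label{more}Let all $f_{i}$ vanish, let $\Gamma\neq\emptyset$, and fix $\varepsilon\in(0,1]$. Each of the following methods converges strongly from every starting point if and only if $m$ is Fej\'{e}r regular.

(a) Algorithm \ref{alg} with an admissible control and with $P_{C_{i}}$ replaced by its relaxation $I+\rho(P_{C_{i}}-I)$, where $\rho\in(0,2)$.

(b) The remotest set method: $x^{k+1}$ is the projection of $x^{k}$ onto a set $C_{i}$ farthest from it.

(c) String averaging \cite{ceh}: $x^{k+1}$ is a convex combination, with weights at least $\varepsilon$, of images of $x^{k}$ under products of at most $1/\varepsilon$ projections. The weights and products may vary with $k$, but every $P_{C_{i}}$ occurs at each step.

(d) The extrapolated parallel method $x^{k+1}=x^{k}+\sigma_{k}\sum_{i}(P_{C_{i}}x^{k}-x^{k})$, where $\sigma_{k}\geq0$, $\sum_{k}\sigma_{k}=\infty$ and $\sigma_{k}\|\nabla m(x^{k})\|^{2}\leq(4-2\varepsilon)m(x^{k})$.
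\end{theorem}

\begin{proof}
Method (a) is Algorithm \ref{alg} with $\lambda=\rho$, with all sets equal to $\HH$, and with the $1$-ism gradients $I-P_{C_{i}}$. The merit function of that problem is $m/2$, so Theorem \ref{main} applies.

For the other methods it suffices, by Lemmata \ref{comp} and \ref{crit}, to show that they generate exact descent sequences with a constant independent of $x^{0}$.

For (b), use (\ref{one}) and the fact that $m_{i}(x^{k})\geq m(x^{k})/N$ for the chosen $i$.

For (c), apply (\ref{sweep}) to each product and to the subfamily of sets occurring in it, and average. This gives (\ref{D}) with $a_{k}=M/\varepsilon$ and $b_{k}=c\varepsilon^{2}/(2N)$.

For (d), write $d_{i}:=\operatorname{dist}(\cdot,C_{i})$. By (\ref{proj}), $\langle x-P_{C_{i}}x,x-u\rangle\geq d_{i}(x)^{2}-d_{i}(x)d_{i}(u)$. Since $\nabla m=\sum_{i}(I-P_{C_{i}})$, it follows that
\[
2\langle\nabla m(x),x-u\rangle\geq4m(x)-4\sqrt{m(x)m(u)}\geq(4-\varepsilon)m(x)-\frac{4}{\varepsilon}m(u).
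\]
Expanding $\|x^{k+1}-u\|^{2}$, we obtain (\ref{D}) with $a_{k}=4\sigma_{k}/\varepsilon$ and $b_{k}=\varepsilon\sigma_{k}$.
\end{proof}

\section{The general CSVIP\label{S4}}

We now drop Condition \ref{c3} and keep exactly the hypotheses of \cite{cgr}. In this generality we have no intrinsic criterion, but methods that use the operators in the same proportions remain equivalent. Write $T_{i,\lambda}:=P_{C_{i}}(I-\lambda f_{i})$ and $G_{i,\lambda}:=(I-T_{i,\lambda})/\lambda$.

\begin{definition}
Let $p$ be a probability vector with positive entries. A control is \texttt{$p$-balanced} if $\sup_{n}|\sum_{k<n}w_{i}^{k}-np_{i}|<\infty$ for every $i$.
\end{definition}

\begin{lemma}
\label{three}Let $f_{i}$ be $\alpha$-ism and let $\lambda,\mu\in(0,2\alpha)$. There is a constant $M=M(\lambda,\mu,\alpha)$ such that for all $x,y,z\in\HH$,
\[
\|T_{i,\lambda}y-(z-\lambda G_{i,\mu}x)\|^{2}\leq\|y-z\|^{2}+M\left(\|G_{i,\mu}x\|^{2}+\|z-x\|^{2}\right).
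\]
\end{lemma}

\begin{proof}
Put $v:=G_{i,\mu}x$, $g:=G_{i,\lambda}y$ and $e:=\lambda g-\mu v$, so that $T_{i,\lambda}y-T_{i,\mu}x=y-x-e$. Applying (\ref{proj}) at both projected points, and then the ism property, we get
\[
\langle g-v,y-x-e\rangle\geq\langle f_{i}(y)-f_{i}(x),y-x-e\rangle\geq-\frac{\|e\|^{2}}{4\alpha}.
\]
Hence $\|y-z-\lambda(g-v)\|^{2}-\|y-z\|^{2}$ is at most
\[
-2\lambda\langle g-v,e\rangle+\frac{\lambda}{2\alpha}\|e\|^{2}+2\lambda\langle g-v,z-x\rangle+\lambda^{2}\|g-v\|^{2}.
\]
This is a quadratic form in $g$, $v$ and $z-x$, in which $\|g\|^{2}$ has the negative coefficient $-\lambda^{2}(1-\lambda/(2\alpha))$. Maximizing over $g$ proves the lemma.
\end{proof}

\begin{theorem}
\label{bal}Assume Conditions \ref{c1} and \ref{c2}. If Algorithm \ref{alg} converges strongly from every starting point for one $p$-balanced control and one step size in $(0,2\alpha)$, then it does so for every $p$-balanced control and every step size in $(0,2\alpha)$.

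In particular, the alternating method, in any cyclic order, converges strongly from every starting point if and only if the parallel method with equal weights does.
\end{theorem}

\begin{proof}
Suppose that the control $\{\tilde{w}^{n}\}$ with step size $\lambda$ always gives strong convergence. Let $\{x^{k}\}$ be generated by another $p$-balanced control $\{w^{k}\}$ with step size $\mu$. We shall rearrange the increments of $\{x^{k}\}$ in the order prescribed by $\{\tilde{w}^{n}\}$.

Given $\sigma\geq0$, define
\[
t_{i}(k):=\frac{\mu}{p_{i}}\sum_{l<k}w_{i}^{l},\qquad s_{i}(n):=\sigma+\frac{\lambda}{p_{i}}\sum_{l<n}\tilde{w}_{i}^{l}.
\]
For $t\in[t_{i}(k),t_{i}(k+1))$ put $\xi_{i}(t):=x^{k}$ and $v_{i}(t):=G_{i,\mu}x^{k}$, and put $v_{i}(t):=0$ for $t<0$. By (\ref{av}), $\sum_{k}w_{i}^{k}\|G_{i,\mu}x^{k}\|^{2}<\infty$, so each $v_{i}$ is square integrable. We have
\[
x^{k}=x^{0}-\sum_{i}p_{i}\int_{0}^{t_{i}(k)}v_{i}(t)\,dt,
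\]
and we define
\[
z^{n}:=x^{0}-\sum_{i}p_{i}\int_{0}^{s_{i}(n)}v_{i}(t)\,dt.
\]
Both controls are $p$-balanced, so there is an $L$, independent of $\sigma$, with the following property. If $t\in[t_{i}(k),t_{i}(k+1)]\cap[s_{i}(n),s_{i}(n+1)]$ for some $i$, then $t_{j}(k)$ and $s_{j}(n)$ lie in $[t-L,t+L]$ for all $j$. In that case
\begin{equation}
\|z^{n}-x^{k}\|\leq h(t):=\sum_{j}p_{j}\int_{t-L}^{t+L}\|v_{j}(r)\|\,dr. \label{near}
\end{equation}
The function $h$ is square integrable and tends to zero at infinity.

Let $\{y^{n}\}$ be generated by $\{\tilde{w}^{n}\}$ and $\lambda$ from $y^{0}:=z^{0}$. Then
\[
y^{n+1}-z^{n+1}=\sum_{i}\frac{p_{i}}{\lambda}\int_{s_{i}(n)}^{s_{i}(n+1)}\left[T_{i,\lambda}y^{n}-(z^{n}-\lambda v_{i}(t))\right]dt,
\]
and the total weight in this average is $\sum_{i}\tilde{w}_{i}^{n}=1$. Apply Jensen's inequality, Lemma \ref{three} with $x=\xi_{i}(t)$, and (\ref{near}). Summing over the steps, we obtain for all $n$
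\[
\|y^{n}-z^{n}\|^{2}\leq\eta(\sigma):=\frac{M}{\lambda}\int_{\sigma}^{\infty}\Big(\sum_{i}p_{i}\|v_{i}(t)\|^{2}+h(t)^{2}\Big)dt.
\]
By assumption, $\{y^{n}\}$ has a strong limit $y^{\ast}$. For large $k$ choose $n(k)$ with $t_{1}(k)\in[s_{1}(n(k)),s_{1}(n(k)+1)]$. Then $n(k)\rightarrow\infty$, and $\|z^{n(k)}-x^{k}\|\rightarrow0$ by (\ref{near}). Hence $\limsup_{k}\|x^{k}-y^{\ast}\|^{2}\leq\eta(\sigma)$. Since $\eta(\sigma)\rightarrow0$ as $\sigma\rightarrow\infty$, the sequence $\{x^{k}\}$ is Cauchy.
\end{proof}

\begin{remark}
\label{odd}The iterates of an odd averaged operator on $\HH$ converge strongly \cite[Corollary 2.1]{bbr}. Apply this to $\sum_{i}p_{i}T_{i,\lambda}$. It follows that, for symmetric sets and odd ism operators, every balanced control gives strong convergence. For example, the order may be reshuffled arbitrarily in each cycle.
\end{remark}

Here ``balanced'' cannot be replaced by ``admissible.'' Thus the last assertion of Theorem \ref{main} is false without Condition \ref{c3}.

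\begin{theorem}
\label{counter}Let $C_{1}=C_{2}=\HH=\ell^{2}$ and $\lambda=1$. There are linear $1$-ism operators $f_{1},f_{2}$ for which the alternating method converges strongly from every starting point, but some quasi-periodic product does not.
\end{theorem}

\begin{proof}
Let $\{e_{j}\}_{j\geq0}$ be the standard basis. Let $R_{j}$ map $e_{j}$ to $e_{j+1}$, $e_{j+1}$ to $-e_{j}$, and the other basis vectors to zero. With $\eta_{j}:=\pi2^{-j-1}$, put
\[
A_{0}:=\sum_{j\text{ even}}\eta_{j}R_{j},\quad A_{1}:=\sum_{j\text{ odd}}\eta_{j}R_{j},\quad B_{1}:=\frac{2A_{0}-A_{1}}{3},\quad B_{2}:=\frac{2A_{1}-A_{0}}{3}.
\]
These operators are bounded and skew-adjoint. So $T_{i}:=(I-B_{i})^{-1}$ is firmly nonexpansive and $f_{i}:=I-T_{i}$ is $1$-ism. The alternating method converges strongly by Remark \ref{odd}.

Stage $j$ of the product consists of $2^{j}$ copies of a word $(i_{1},i_{2},i_{3})$, namely $(1,1,2)$ for even $j$ and $(1,2,2)$ for odd $j$. Let $z$ be a unit vector in the span of $e_{j}$ and $e_{j+1}$. Then $\|B_{a}B_{b}z\|=O(4^{-j})$ for all $a,b$, with an absolute constant. Put $z_{0}:=z$ and $z_{l}:=z_{l-1}+B_{i_{l}}z$. Since
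\[
(I-B_{i_{l}})z_{l}=z_{l-1}-B_{i_{l}}(z_{l}-z),
\]
we have $\|T_{i_{l}}z_{l-1}-z_{l}\|=O(4^{-j})$. Also $z_{3}=z+\eta_{j}R_{j}z$, because $2B_{1}+B_{2}=A_{0}$ and $B_{1}+2B_{2}=A_{1}$.

One word therefore rotates $z$ through the angle $\eta_{j}$, up to an error $O(4^{-j})$. By nonexpansivity, stage $j$ maps $e_{j}$ to within $O(2^{-j})$ of $e_{j+1}$. Run the stages $j_{0},j_{0}+1,\ldots$ from $x^{0}=e_{j_{0}}$. If $j_{0}$ is large, each stage $j$ begins within $1/4$ of $e_{j}$, so the sequence is not Cauchy. Any three consecutive indices include both $1$ and $2$.
\end{proof}

\section{Infinitely many sets\label{S5}}

By Remark \ref{rem}, stationary random products of projections onto finitely many symmetric sets converge strongly. For infinitely many sets this fails even for subspaces, but it holds under a moment condition. Let $\HH$ be separable. By a stationary sequence of subspaces we mean random closed subspaces $V_{1},V_{2},\ldots$ whose projections $P_{1},P_{2},\ldots$ form a stationary sequence, measurable for the strong operator topology.

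\begin{theorem}
\label{inf}(i) If $\mathbb{E}\operatorname{codim}V_{1}<\infty$, then almost surely $P_{n}\cdots P_{1}x\rightarrow P_{V}x$ strongly for all $x\in\HH$, where $V:=\bigcap_{k}V_{k}$.

(ii) There are an ergodic stationary sequence of subspaces and a point $x$ such that $\{P_{n}\cdots P_{1}x\}$ converges strongly for no realization.
\end{theorem}

\begin{proof}
(i) Put $Q_{s}:=I-P_{s}$, $Z_{s,n}:=P_{n}\cdots P_{s}$ and $Z_{n+1,n}:=I$. As $n\rightarrow\infty$, the operators $Z_{s,n}^{\ast}Z_{s,n}$ decrease strongly to some $A_{s}\geq0$, and $A_{s}=P_{s}A_{s+1}P_{s}$.

The operators $W_{n}:=I-Z_{1,n}Z_{1,n}^{\ast}$ satisfy $0\leq W_{n}\leq I$, $W_{0}=0$ and $W_{n}=Q_{n}+P_{n}W_{n-1}P_{n}$. Hence $W_{n}=\sum_{s=1}^{n}Z_{s+1,n}Q_{s}Z_{s+1,n}^{\ast}$, which almost surely has finite rank. By stationarity,
\[
\mathbb{E}\tr W_{n}\geq n\kappa,\qquad\kappa:=\mathbb{E}\tr(Q_{1}A_{2}Q_{1}).
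\]
Let $F_{d}$ project onto the orthogonal complement of the first $d$ vectors of a fixed orthonormal basis. Then $\tr((I-F_{d})W_{n})\leq d$. Moreover,
\[
W_{n}-W_{n-1}=Q_{n}-Q_{n}W_{n-1}-W_{n-1}Q_{n}+Q_{n}W_{n-1}Q_{n},
\]
so $|\tr(F_{d}(W_{n}-W_{n-1}))|\leq4\|F_{d}Q_{n}\|\operatorname{rank}Q_{n}$. Thus
\[
n\kappa\leq d+4n\,\mathbb{E}\left(\|F_{d}Q_{1}\|\operatorname{rank}Q_{1}\right).
\]
Divide by $n$, let $n\rightarrow\infty$, and then let $d\rightarrow\infty$. Dominated convergence gives $\kappa=0$.

Almost surely, then, $A_{s+1}Q_{s}=0$ for every $s$, and so $A_{s}=A_{s+1}$. Therefore $A_{1}$ vanishes on the ranges of all the $Q_{s}$, hence on $V^{\perp}$. For $x\in V^{\perp}$ we get $\|Z_{1,n}x\|^{2}\rightarrow\langle A_{1}x,x\rangle=0$, while the points of $V$ are fixed.

(ii) Index an orthonormal basis as $e_{j,r}$, where $j\geq1$ and $r\in\mathbb{Z}/2^{j+1}\mathbb{Z}$. Let $\omega$ be a $2$-adic integer distributed according to Haar measure, for which $\omega\mapsto\omega+1$ is ergodic. For an integer $a$ with $2^{j}\leq a<2^{j+1}$, $j\geq1$, put $\theta_{a}:=(a-2^{j})\pi2^{-j-1}$ and
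\[
v(a,\omega):=\cos\theta_{a}\;e_{j,\omega-a}+\sin\theta_{a}\;e_{j+1,\omega-a}.
\]
Basis vectors with first index $j$ occur only for $2^{j-1}\leq a<2^{j+1}$, and the integers in $[2^{j-1},2^{j+1}]$ are distinct modulo $2^{j+1}$. So the vectors $v(a,\omega)$, $a\geq2$, are orthonormal, and $\langle v(a,\omega),v(a^{\prime},\omega+1)\rangle=0$ unless $a^{\prime}=a+1$. In that case the inner product is $\cos(\pi2^{-j-1})$.

Let $V_{k}$ be the closed span of $\{v(a,\omega+k)\mid a\geq2\}$, and let $x:=\sum_{r}e_{1,r}$. Then $P_{1}x=v(2,\omega+1)+2^{-1/2}v(3,\omega+1)$. By induction, $P_{n}\cdots P_{1}x$ is a combination of $v(n+1,\omega+n)$ and $v(n+2,\omega+n)$, and the first coefficient is at least
\[
\prod_{j\geq1}\left(\cos(\pi2^{-j-1})\right)^{2^{j}}>0.
\]
The sequence thus tends to zero weakly but not strongly.
\end{proof}

\begin{remark}
For hyperplanes, Theorem \ref{inf}(i) says that the Kaczmarz method for a consistent system in Hilbert space converges in norm, almost surely, along every stationary sequence of equations. The independent case goes back to Kwapie\'{n} and Mycielski \cite{km}.
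\end{remark}

\end{document}
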